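# Neural Contextual Bandits beyond Kernels: The Price of Exploration in Convex Classes Is $K^{3/8}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Most regret guarantees for neural contextual bandits linearize the network, which turns the reward class into a ball of a kernel space. When the hidden layers are free to move, the kernel is lost, but wide networks still form a convex class. We determine what convexity alone is worth. Let $\gamma_T$ be the maximum information gain of the class. We prove that every convex class admits regret $\tilde O(\min\{K^{3/8},\gamma_T\}\sqrt{T\gamma_T})$ over $T$ rounds with $K$ actions, even for adaptively chosen contexts. The previous general guarantee is $\tilde O(\sqrt{KT\gamma_T})$, which is optimal without convexity. We also give a lower bound that matches ours up to logarithms for all values of $K$, $T$ and $\gamma_T$. It holds for a class of two-layer ReLU networks, with contexts fixed in advance. The results are information-theoretic and do not address computation.

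## 1 Introduction

In a contextual bandit, a learner repeatedly chooses among $K$ options and sees a noisy reward only for the one it chose. Its regret has two sources. The reward function has to be estimated, and the data for this estimate have to be collected by exploring. The cost of estimation is measured by the maximum information gain $\gamma_T$. We call the factor by which the regret exceeds $\sqrt{T\gamma_T}$ the *price of exploration*.

Kassraie and Krause (2022) show that this price is logarithmic for very wide networks that stay near their initialization, when the contexts are fixed in advance. Their analysis rests on the Neural Tangent Kernel (NTK), whose posterior variance supplies a confidence interval for every action. A main reason to use a network, however, is that it can learn its features. No such interval is then available, and the general theory charges a price of $\sqrt K$.

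One property survives outside the kernel regime: an average of networks is a wider network. Hence wide networks of any depth, with bounded output weights, form a convex class. We show that convexity by itself makes exploration polynomially cheaper, and we find the exact exponent.

| Reward class | Worst-case price | Source |
|---|---|---|
| Arbitrary | $K^{1/2}$ | Agarwal et al. (2012); Foster and Rakhlin (2020) |
| **Convex** | $K^{3/8}$ | Corollary 4.2, Theorem 5.1 |
| Convex, unchanging context | $K^{1/3}$ | Proposition 5.2 |
| Linear, adaptive contexts | $K^{1/4}$ | Jin (2026) |

**Related Work.** Regret bounds in terms of information gain originate with Srinivas et al. (2010). For kernel classes, optimism gives $\tilde O(\gamma_T\sqrt T)$ (Chowdhury and Gopalan, 2017), and layered elimination gives $\tilde O(\sqrt{T\gamma_T})$ for contexts fixed in advance (Valko et al., 2013). Zhou et al. (2020) and Kassraie and Krause (2022) carry these two rates over to networks. Foster and Rakhlin (2020) reduce contextual bandits with any class to online regression at the price $\sqrt K$, and Deb et al. (2024) apply this reduction to networks. Russo and Van Roy (2013) remove $K$ by introducing the eluder dimension, a separate parameter that $\gamma_T$ does not control in general.

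The closest result is due to Jin (2026). For $d$-dimensional linear rewards and adaptive contexts, the minimax regret is $\tilde\Theta(K^{1/4}\sqrt{dT})$ when $K\le d$ and $T\ge d^2$. We are not aware of an earlier improvement on $\sqrt K$ that holds for all convex classes.

We borrow several tools. Passing from minimax to Bayesian regret follows Bubeck et al. (2015), and the information-ratio inequality is from Russo and Van Roy (2016). Lemma 3.1 uses the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015). Sharing information among independent copies is familiar from Kaimanovich and Vershik (1983) and Bar-Yossef et al. (2004). Theorem 3.3 is a noisy, sequential relative of the inequality between sampling and entropy numbers of convex sets (Ullrich, 2025). Low-rank approximations of the identity appear in the lower bounds of Du et al. (2020) and Lattimore et al. (2020).

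**Contributions.**

- For every convex class, optimism has regret $\tilde O(\gamma_T^{3/2}\sqrt T)$, with no dependence on $K$ (Theorem 3.3).
- For every convex class, a new exploration scheme gives regret $\tilde O(K^{3/8}\sqrt{T\gamma_T})$ (Theorem 4.1 and Corollary 4.2). This is our main result.
- The smaller of the two bounds is optimal up to logarithms whenever it is below $T$ (Theorem 5.1).

Throughout, $K,T\ge2$, the letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

## 2 Problem Statement

The learner knows a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ that contains the reward function $f$. In round $t$ it sees a context $z_t=(z_{t,1},\dots,z_{t,K})\in\mathcal X^K$ and picks an action $a_t\in[K]$. Writing $x_t=z_{t,a_t}$, it receives a reward $y_t\in[-1,1]$ with conditional mean $f(x_t)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a f(z_{t,a})-f(x_t)\Big).$$

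### 2.1 Assumptions

The contexts may depend on $f$ and on all past actions and rewards. To avoid questions of measurability we take $\mathcal X$ countable. No bound depends on its size, so equicontinuous classes on the sphere are covered by rounding to a fine net. Our learners replace each reward by a random sign with the same mean and discard the original. We may therefore assume $y_t\in\{-1,1\}$.

### 2.2 Wide Networks

Let $\Phi$ be the set of functions $\mathcal X\to[-1,1]$ that a unit of the last hidden layer can compute, as all the weights below it range over their admissible values. The networks with $w$ such units and bounded output weights are
$$\mathcal N_w=\Big\{\sum_{j=1}^w c_j\phi_j:\ \phi_j\in\Phi,\ \|c\|_1\le1\Big\},\qquad \mathcal N_\infty=\bigcup_w\mathcal N_w .$$
Two-layer ReLU networks on the sphere have $\Phi=\{\mathrm{relu}\langle\theta,\cdot\rangle:\|\theta\|_2\le1\}$. Averaging each unit over cyclic shifts of the input gives convolutional networks. An average of $m$ members of $\mathcal N_w$ lies in $\mathcal N_{mw}$, and $\mathcal N_\infty$ is convex (Bengio et al., 2005; Bach, 2017).

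## 3 Warm-up: Convex-UCB – Regret without Dependence on $K$

### 3.1 Information Gain

For a class $\mathcal G$ of functions $\mathcal X\to[-1,1]$, define
$$\gamma_T(\mathcal G)=\sup I(g;u_1,\dots,u_T),\qquad u_t=g(x_t)+\eta_t .$$
The $\eta_t$ are independent standard Gaussians. The supremum is over finitely supported priors for $g\in\mathcal G$ and over rules that choose $x_t$ from $u_1,\dots,u_{t-1}$.

This extends the usual notion. For the unit ball of a kernel space, it is at most the Gaussian process information gain plus $1/2$ (Seeger et al., 2008). Also, every online estimator $\hat g_t$ satisfies $I(g;u_t\mid u_{<t})\le\frac12\mathbb E(\hat g_t-g(x_t))^2$. Thus $2\gamma_T$ is a lower bound on the cost of online regression, and $\gamma_T\le T/2$. Below, $\gamma\in[1,T]$ denotes an upper bound on the information gain.

A *predictor* maps each finite sequence $x_1,\dots,x_s$ to a number in $[-1,1]$. Small information gain means that a short description suffices to follow a function along any sequence.

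**Lemma 3.1 (Tracking).** *Let $\gamma_T(\mathcal G)\le\gamma$ and $N\ge T$. For a universal constant $C_0\ge1$, set*
$$D=C_0\gamma\log N,\qquad \varepsilon=\sqrt{D/T}.$$
*There are a set $\mathcal C$ of at most $e^D$ predictors, and a predictor $h_g$ for each $g\in\mathcal G$, such that on every sequence of length at most $N$:*

1. *$|h_g(x_1,\dots,x_s)-g(x_s)|\le\varepsilon$ at every step $s$;*
2. *some member of $\mathcal C$ agrees with $h_g$ at every step.*

**Lemma 3.2 (Estimation).** *In the same setting, let $u_t=g(x_t)+\eta_t$ with $g\in\mathcal G$. Suppose that, given $g$, $x_t$ and the past, $\eta_t$ is centered and sub-Gaussian with variance proxy $\sigma^2\ge1$. There are estimates $\hat g_t$, computed from $x_{\le t}$ and $u_{<t}$, such that with probability at least $1-2\delta$,*
$$\sum_{t=1}^T(\hat g_t-g(x_t))^2\le40\sigma^2\big(D+\log(1/\delta)\big).$$
*In particular, the expectation of this sum is at most $C\sigma^2D$.*

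Neither lemma uses convexity.

### 3.2 Regret Bound

Convex-UCB is the standard optimistic rule (Russo and Van Roy, 2013), with confidence sets built from an online estimator (Abbasi-Yadkori et al., 2012). Take $\mathcal G=\mathcal F$ and $N=T$, and let $\hat f_s$ be the estimates of Lemma 3.2 for the observed rewards, with $\sigma=1$. Put
$$V_t=\Big\{g\in\mathcal F:\sum_{s<t}(g(x_s)-\hat f_s)^2\le\beta\Big\},\qquad\beta=40(D+\log T).$$
The algorithm plays an action maximizing $\sup_{g\in V_t}g(z_{t,a})$.

**Theorem 3.3.** *If $\mathcal F$ is convex and $\gamma_T(\mathcal F)\le\gamma$, then Convex-UCB satisfies $R_T\le C(\gamma\log T)^{3/2}\sqrt T$ for every $K$.*

**Proof Idea.** A round with large regret exhibits a function that is close to $f$ on earlier points and far from $f$ on the current one. Mixing $n$ such functions produces about $2^n$ separated members of $\mathcal F$. Lemma 3.1 forbids this once $n$ exceeds a multiple of $D$. The proofs for this section are in Appendix A.

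## 4 Main Result: Masked-TS – Exploration at the Price $K^{3/8}$

An *environment* consists of a function $f\in\mathcal F$ and a deterministic rule that computes each context from the past actions and rewards. By duality (Lemma B.1), it suffices to do well on average when the environment is drawn from a known, finitely supported prior. We construct a policy for that problem, which we call Masked Thompson Sampling.

Fix an integer $m\ge2$. Let $\mathcal F^{(m)}$ be the set of averages of at most $m$ members of $\mathcal F$, with repetitions allowed. Take $D$, $\varepsilon$ and $h_g$ from Lemma 3.1, applied to $\mathcal F^{(m)}$ with $N=mKT$. Let $J$ be the smallest odd integer with $J\ge8\log(KT)$.

**Worlds.** The learner plays $m^J$ games in parallel, called worlds, indexed by the grid $[m]^J$. One uniformly chosen world is the real game. The others are simulated, with environments drawn independently from the prior. Superscript $i$ refers to world $i$. Let $H_t$ be the history of all worlds up to and including the contexts of round $t$. It records contexts, actions and rewards only.

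Let $\ell(i,j)$ be the line of the grid through $i$ in direction $j\in[J]$. Define the line average and the *mask* by
$$G^\ell=\frac1m\sum_{i'\in\ell}f^{i'},\qquad W^{ij}=\frac1{m-1}\sum_{i'\in\ell(i,j)\setminus\{i\}}f^{i'}.$$
Both belong to $\mathcal F^{(m)}$, and
$$f^i=mG^{\ell(i,j)}-(m-1)W^{ij}.\tag{1}$$

**Advice.** The advice $S_t$ is a random variable that the learner never observes. It has two parts.

- For each line $\ell$, it contains the outputs of $h_{G^\ell}$ on all points offered in the worlds of $\ell$ in rounds $1,\dots,t$, listed round by round. We write $\hat G_t^\ell(x)$ for the output at a point $x$ offered in round $t$, treating repeated points as distinct.
- For all $i,j$ and $s<t$, it contains the reading $u_s^{ij}=W^{ij}(x_s^i)+\sqrt m\,\eta_s^{ij}$. The $\eta_s^{ij}$ are fresh standard Gaussians.

For each point $x$ offered in world $i$ in round $t$, define
$$\hat W_t^{ij}(x)=\mathbb E\big[W^{ij}(x)\mid H_t,u^{ij}_{<t}\big],\qquad b_t^i(x)^2=\frac1J\sum_{j=1}^J\mathbb E\big[(W^{ij}(x)-\hat W_t^{ij}(x))^2\mid H_t\big],$$
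$$\tilde f_t^i(x)=\operatorname*{median}_{j\in[J]}\Big(m\hat G_t^{\ell(i,j)}(x)-(m-1)\hat W_t^{ij}(x)\Big),\qquad\rho_t^i(x)=m\varepsilon+2m\,b_t^i(x).$$

**Policy.** An adviser who sees $S_t$ would recommend the optimistic action
$$A_t^i=\arg\max_a\ \tilde f_t^i(z^i_{t,a})+\rho_t^i(z^i_{t,a}),$$
with ties broken in a fixed order. Masked-TS draws $a_t^i$ from the conditional law of $A_t^i$ given $H_t$, using fresh randomness in each world.

**Regret Bound.** This construction and duality give the following.

**Theorem 4.1.** *Let $\mathcal F$ be any class, let $m\ge2$, and suppose $\gamma_T(\mathcal F^{(m)})\le\gamma$. There is a policy which, for every $f\in\mathcal F$ and every adaptive choice of contexts, satisfies*
$$R_T\le C\left(m^{3/2}+\sqrt{\frac{K\log(KT)}m}\right)\sqrt{T\gamma\log(mKT)}.$$

For a convex class, $\mathcal F^{(m)}=\mathcal F$. If $K^{3/8}\le\gamma$, then $\log K\le C\log T$, and we take $m=\lceil(K\log(KT))^{1/4}\rceil$. Otherwise we use Theorem 3.3.

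**Corollary 4.2.** *Every convex class with $\gamma_T(\mathcal F)\le\gamma$ admits a policy with*
$$R_T\le C\min\{K^{3/8},\gamma\}\sqrt{T\gamma}\,\log^{3/2}T.$$

This covers $\mathcal N_\infty$ for every architecture, with no linearization and no assumption on a Gram matrix. For finite width $w$, Theorem 4.1 gives the price $K^{3/8}$ in terms of $\gamma_T(\mathcal N_{mw})$, where $m=\tilde O(K^{1/4})$.

**Proof Idea.** A line average takes $D$ nats to describe, and these are shared among $m$ independent worlds. The readings are noisy enough to cost a comparable amount. Each world therefore receives about $D/m$ nats of advice, and Thompson sampling matches the adviser up to regret about $\sqrt{KTD/m}$.

The adviser recovers $f^i$ by subtracting an estimate of the mask. A variance bound gives a confidence interval that holds only with constant probability at each action. Here, however, the error comes from the mask, and different lines have independent masks. Their median is therefore accurate at all $K$ actions at once. The widths of the resulting intervals sum to $O(m^{3/2}\sqrt{TD})$. The two costs balance at $m\approx K^{1/4}$. Appendix B gives the proof.

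**Comparison with Prior Work.** SquareCB (Foster and Rakhlin, 2020), run with Lemma 3.2, gives $\tilde O(\sqrt{KT\gamma_T})$. If the entropy of the class at scale $\alpha$ is of order $\alpha^{-q}$ at all scales, then Exp4 (Auer et al., 2002) on a cover pays the price $K^{1/(2+q)}$. That is at most $K^{3/8}$ when $q\ge2/3$, and it approaches $\sqrt K$ as $q\to0$. Corollary 4.2 needs no assumption on how the entropy varies with the scale. For kernel balls, the specialized bounds cited above remain sharper.

## 5 Matching Lower Bounds

**Theorem 5.1.** *For all $K,T\ge2$ and $1\le\gamma\le T$, there is a convex class $\mathcal F$ with $\gamma_T(\mathcal F)\le C\gamma\log^2T$ on which every policy has*
$$R_T\ge c\min\big\{K^{3/8}\sqrt{T\gamma},\ \gamma^{3/2}\sqrt T,\ T\big\}$$
*for some $f\in\mathcal F$ and some context sequence fixed in advance. The class has the form $\mathcal N_\infty$, where $\Phi$ is a finite set of ReLU units on a finite subset of a sphere.*

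So the rate $\tilde O(\sqrt{T\gamma_T})$ of the kernel regime does not extend to all classes of wide networks. With Theorem 3.3, the lower bound also locates a threshold for unrestricted $K$. Every convex class with $\gamma_T=O(T^\kappa)$ and $\kappa<1/3$ has sublinear regret, while information gain $\tilde O(T^{1/3})$ is compatible with linear regret.

**Proof Idea.** The contexts follow a hidden path in a tree, and each node on the path poses a fresh multi-armed bandit. Rewards off the path are never observed, so we may choose them to make the convex hull small. We use a low-rank approximation of the rewards on the path. The hull then splits into a low-dimensional part and a small correction carried by a flow in the tree.

Changing contexts are needed to reach the exponent $3/8$.

**Proposition 5.2.** *Suppose the context is the same in every round. Every convex class with $\gamma_T(\mathcal F)\le\gamma$ then admits $R_T\le CK^{1/3}\sqrt{T\gamma\log T}$. For $K\le T$, there is a convex class with $\gamma_T\le CK^{1/3}\log K$ and minimax regret at least $c\sqrt{KT}$. Hence the exponent $1/3$ is optimal in this setting.*

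Both results are proved in Appendix C.

## 6 Conclusion

We determined the worst-case regret of contextual bandits over convex reward classes, up to logarithms, as a function of the number of actions, the horizon and the information gain. The price of exploration is $\min\{K^{3/8},\gamma_T\}$ until the regret becomes linear. For networks, the ability to widen is enough to beat the general price $\sqrt K$, even when features are learned.

The policy of Theorem 4.1 is obtained by duality and is not computationally efficient. The lower bound uses a specially designed set of hidden units, so a given architecture may be easier. For i.i.d. contexts, our results place the exponent between $1/3$ and $3/8$, and its value remains open.

## A Details of Convex-UCB

### A.1 Proof of Theorem 3.3

Let $n=\lceil2D\rceil+2$ and $B=512\,n\beta\log(4n)$.

**Lemma A.1.** *Let $\mathcal F$ be convex, let $f,g_1,\dots,g_T\in\mathcal F$, and put $d_t=g_t-f$. Suppose $\sum_{s<t}d_t(x_s)^2\le4\beta$ for all $t$. For every $w\ge3n\varepsilon$, at most $B/w^2$ indices satisfy $d_t(x_t)\ge w$.*

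*Proof of Theorem 3.3.* By Lemma 3.2, with probability at least $1-2/T$ we have $f\in V_t$ for all $t$. The complementary event contributes at most $4$ to the regret.

On the good event, choose $g_t\in V_t$ with $g_t(x_t)\ge\max_af(z_{t,a})-1/T$. Both $g_t$ and $f$ lie in $V_t$, so the hypothesis of Lemma A.1 holds. Therefore
$$\sum_td_t(x_t)\le3n\varepsilon T+\int_0^\infty\min\{T,B/w^2\}\,dw=3n\sqrt{DT}+2\sqrt{BT}\le CD^{3/2}\sqrt T.$$
The claim follows from $D=C_0\gamma\log T$. ∎

*Proof of Lemma A.1.* Suppose there are $M>B/w^2$ such indices. Then $w\le2$, so $M\ge2n$. Choose $2n$ of them uniformly at random. The sum of $d_t(x_s)^2$ over chosen pairs $s<t$ has expectation at most $(2n/M)^2\cdot4\beta M$. Fix a choice for which the sum is at most this value.

Let $U$ consist of the $n$ chosen indices $s$ with the smallest sums over chosen $t>s$. For each $s\in U$,
$$\sum_{t\in U,\,t>s}d_t(x_s)^2\le\frac{16n\beta}M<\frac{w^2}{32\log(4n)}.$$
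Call $\xi\in\{-1,1\}^U$ good if $\big|\sum_{t\in U,\,t>s}\xi_td_t(x_s)\big|\le w/4$ for all $s\in U$. By Hoeffding's inequality and a union bound, at least $2^{n-1}$ sign vectors are good. By convexity,
$$F_\xi=f+\frac1n\sum_{t\in U}\frac{1+\xi_t}2\,d_t\in\mathcal F.$$
If two good vectors first differ at $s$, then
$$|F_\xi(x_s)-F_{\xi'}(x_s)|\ge\frac1{2n}\Big(2w-\frac w2\Big)>2\varepsilon.$$
On the sequence $(x_s)_{s\in U}$, these functions are therefore tracked by distinct members of $\mathcal C$. This gives $2^{n-1}\le e^D$, contradicting the choice of $n$. ∎

### A.2 Proof of Lemma 3.1

Let $n=\lceil3\gamma\rceil+3$ and $\alpha^2=4n\log(2n)/T$. Consider complete binary trees whose internal nodes carry pairs $(x,\theta)\in\mathcal X\times\mathbb R$ and whose edges carry signs. A set $V\subseteq\mathcal G$ *shatters* such a tree if, for every root-to-leaf path with signs $\xi_s$ and nodes $(x_s,\theta_s)$, some $g\in V$ satisfies $\xi_s(g(x_s)-\theta_s)\ge\alpha$ for all $s$. Let $\dim V$ be the largest depth shattered by $V$, with $\dim\emptyset=-1$.

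We first show that $\dim\mathcal G<n$. If $n>T$, then $\alpha>1$ and this is immediate. Otherwise, suppose a tree of depth $n$ is shattered. Pick a uniformly random path and let $g$ be its witness. Descend the tree by sampling each node $\lfloor T/n\rfloor$ times and comparing the sample mean with $\theta$. The probability of leaving the path is at most $n\exp(-T\alpha^2/(4n))=1/2$. Fano's inequality gives $\gamma\ge(n/2-1)\log2$, which is false.

Now partition $[-1,1]$ into $\lceil1/\alpha\rceil$ consecutive intervals of length $2\alpha$, the last possibly shorter. The predictor $h_g$ maintains a set $V$, initially $\mathcal G$. At a point $x$, let $V_I=\{g'\in V:g'(x)\in I\}$. Let $I$ be the first interval that maximizes $\dim V_I$, and let $I'$ be the interval containing $g(x)$.

- If $I'$ equals $I$ or is adjacent to it, output the midpoint of $I$ and keep $V$.
- Otherwise make a *correction*: output the midpoint of $I'$ and replace $V$ by $V_{I'}$.

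The error is at most $3\alpha$, which is at most $\varepsilon$ for large $C_0$.

Every correction lowers $\dim V$. If it did not, both $V_I$ and $V_{I'}$ would have dimension $\dim V$. Their values at $x$ are at least $2\alpha$ apart, so their trees could be joined into a deeper tree shattered by $V$. Since $g$ always stays in $V$, there are fewer than $n$ corrections.

The outputs can be reproduced without knowing $g$, from the list of correction times and intervals. Let $\mathcal C$ contain one predictor for each such list. Then $|\mathcal C|\le(1+N\lceil1/\alpha\rceil)^n\le e^D$ for large $C_0$. ∎

### A.3 Proof of Lemma 3.2

Let $\lambda=1/(4\sigma^2)$, and write $h_t$ for the output of $h\in\mathcal C$ at step $t$. Let $\hat g_t$ be the average of the $h_t$ with weights proportional to $\exp(-\lambda\sum_{s<t}(h_s-u_s)^2)$.

Put $e_t(h)=h_t-g(x_t)$ and $l_t(h)=e_t(h)^2-2\eta_te_t(h)$. The weights are also proportional to $\exp(-\lambda\sum_{s<t}l_s(h))$. Conditionally on $g$, $x_t$ and the past,
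$$\mathbb Ee^{-\lambda l_t(h)}\le e^{-\lambda e_t(h)^2/2}\le1-\tfrac\lambda4e_t(h)^2,\qquad\mathbb Ee^{\lambda l_t(h)}\le e^{3\lambda e_t(h)^2/2}.$$

Let $P=|\mathcal C|^{-1}\sum_h\exp(-\lambda\sum_{t\le T}l_t(h))$ and $\mathrm{Err}=\sum_t(\hat g_t-g(x_t))^2$. Applying the first bound and Jensen's inequality round by round gives $\mathbb E[Pe^{\lambda\mathrm{Err}/4}]\le1$. So, with probability at least $1-\delta$,
$$\tfrac\lambda4\mathrm{Err}\le\log(1/\delta)-\log P.$$
By the second bound and a union bound, with probability at least $1-\delta$ every $h\in\mathcal C$ satisfies
$$\lambda\sum_tl_t(h)\le\tfrac32\lambda\sum_te_t(h)^2+D+\log(1/\delta).$$
Some $h\in\mathcal C$ has $\sum_te_t(h)^2\le T\varepsilon^2=D$. Hence $-\log P\le(2+\frac38)D+\log(1/\delta)$, which proves the tail bound. Integrating it gives the bound in expectation. ∎

## B Details of Masked-TS

### B.1 Proof of Theorem 4.1

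Let $\Theta$ be the vector of environments of all worlds. The likelihood of $H_t$ is a product of one factor per environment, times action probabilities that do not involve $\Theta$. Therefore:

**(P1)** Given $H_t$, the environments of different worlds are independent.

The policy also satisfies, by construction:

**(P2)** Given $H_t$, the actions $a_t^i$ are independent of each other and of $(\Theta,S_t)$.

Define $\iota_t^i=I(a_t^i,y_t^i\,;S_t\mid H_t)$. We use three lemmas.

**Lemma B.1 (Duality).** *Suppose that for every finitely supported prior on environments, some policy has average regret at most $R$. Then a single policy has regret at most $R$ for every $f\in\mathcal F$ and every adaptive choice of contexts.*

**Lemma B.2 (Cost of the advice).** $\displaystyle m^{-J}\sum_i\sum_{t=1}^T\iota_t^i\le CJD/m.$

**Lemma B.3 (Confidence intervals).** *For all $i$ and $t$, with probability at least $1-1/T$, the inequality $|\tilde f_t^i-f^i|\le\rho_t^i$ holds at all $K$ offered points. Moreover, $\sum_t\mathbb E\rho_t^i(x_t^i)\le Cm^{3/2}\sqrt{TD}$.*

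*Proof of Theorem 4.1.* Fix $i$ and $t$, drop these indices, and identify actions with their points. On the event of Lemma B.3,
$$\max_kf(k)\le\tilde f(A)+\rho(A)\le f(A)+2\rho(A).$$
The function $\rho$ is determined by $H_t$, and $a$ and $A$ have the same law given $H_t$. Hence $\mathbb E\rho(A)=\mathbb E\rho(a)$, and
$$\mathbb E\big[\max_kf(k)-f(a)\big]\le\mathbb E[f(A)-f(a)]+2\mathbb E\rho(a)+2/T.\tag{2}$$

Condition on a value of $H_t$. Let $p_k=\Pr(A=k)$ and, when $p_k>0$, let $\Delta_k=\mathbb E[f(k)\mid A=k]-\mathbb Ef(k)$. By (P2), data processing and Pinsker's inequality,
$$I(a,y;S_t)\ge I(y;A\mid a)\ge\tfrac12\sum_kp_k^2\Delta_k^2 .$$
Also $\mathbb E[f(A)-f(a)]=\sum_kp_k\Delta_k\le(K\sum_kp_k^2\Delta_k^2)^{1/2}$. After averaging over $H_t$, the first term on the right of (2) is thus at most $\sqrt{2K\iota_t^i}$.

The real world is a uniformly chosen one. Sum (2) over $t$, average over $i$, and apply Cauchy–Schwarz with Lemmas B.2 and B.3. The average regret under the prior is at most
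$$C\sqrt{KTJD/m}+Cm^{3/2}\sqrt{TD}+2.$$
Since $J\le C\log(KT)$ and $D=C_0\gamma\log(mKT)$, Lemma B.1 completes the proof. ∎

### B.2 Proof of Lemma B.1

A policy assigns a distribution on $[K]$ to each visible history. Policies therefore form a product of simplices, which is compact. The regret in a fixed environment is a polynomial in finitely many coordinates. So the policies with regret at most $R$ in that environment form a closed set.

Finitely many environments generate finitely many histories. By the minimax theorem for finite games, some mixture of deterministic policies has regret at most $R$ in each of them. Its conditional action probabilities define a policy with the same regrets. The closed sets thus have the finite intersection property, and one policy belongs to all of them.

Finally, consider an adversary that is randomized or reacts to the unrounded rewards. Given the visible history, the law of its next context does not depend on the policy, because the action probabilities cancel in Bayes' rule. Drawing these contexts in advance for all histories represents the adversary as a mixture of environments. ∎

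### B.3 Proof of Lemma B.2

Let $O_t$ be the data that extend $H_t$ to $H_{t+1}$: the actions and rewards of round $t$ and, if $t<T$, the next contexts. Given $(\Theta,H_t)$, the variables $O_t$ and $S_t$ are independent. By the chain rule,
$$I(\Theta;S_t\mid H_t)=I(O_t;S_t\mid H_t)+I(\Theta;S_t\mid H_{t+1}).$$
Since $S_t$ contains $S_{t-1}$, with $S_0$ empty, we also have
$$I(\Theta;S_t\mid H_t)=I(\Theta;S_{t-1}\mid H_t)+I(\Theta;S_t\mid S_{t-1},H_t).$$
By (P1) and (P2), the pairs $(a_t^i,y_t^i)$ are independent across worlds given $H_t$. Mutual information is superadditive over independent variables, so $\sum_i\iota_t^i\le I(O_t;S_t\mid H_t)$. Equating the two identities and telescoping gives
$$\sum_t\sum_i\iota_t^i\le\sum_{t=1}^TI(\Theta;S_t\mid S_{t-1},H_t).\tag{3}$$
The $t$-th term on the right is at most the information in the readings from round $t-1$, plus the conditional entropies of the predictor outputs in round $t$. We bound these in turn.

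*Predictor outputs.* Fix a line $\ell$. Let $n_t$ be the number of members of $\mathcal C$ that agree with all outputs of $h_{G^\ell}$ through round $t$. Then $n_0\le e^D$, and $n_T\ge1$ by Lemma 3.1. Drawing one of the $n_{t-1}$ surviving predictors uniformly defines a distribution for the outputs of round $t$. This distribution is determined by $(S_{t-1},H_t)$, and it gives probability $n_t/n_{t-1}$ to the actual outputs. Their conditional entropy is therefore at most $\mathbb E\log(n_{t-1}/n_t)$, and these terms sum to at most $D$. There are $Jm^{J-1}$ lines, so the total is at most $Jm^{J-1}D$.

*Readings.* Let $\mu_s^i(x)=\mathbb E[f^i(x)\mid H_s]$, and put
$$\nu_s^{ij}=\frac{m\hat G_s^{\ell(i,j)}(x_s^i)-\mu_s^i(x_s^i)}{m-1}.$$
This number is determined by $(S_s,H_{s+1})$. By (1) and $m\ge2$,
$$|W^{ij}(x_s^i)-\nu_s^{ij}|\le2\varepsilon+|f^i(x_s^i)-\mu_s^i(x_s^i)|.$$
Given $(\Theta,S_s,H_{s+1})$, the readings $u_s^{ij}$ are independent Gaussians with means $W^{ij}(x_s^i)$ and variance $m$. Their information about $\Theta$ is at most their expected divergence from the product of the laws $N(\nu_s^{ij},m)$. Thus
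$$I\big(\Theta;(u_s^{ij})_{i,j}\mid S_s,H_{s+1}\big)\le\frac1m\sum_{i,j}\Big(4\varepsilon^2+\mathbb E\big(f^i(x_s^i)-\mu_s^i(x_s^i)\big)^2\Big).$$
By (P2), $\mu_s^i(x_s^i)$ is the conditional mean of $f^i(x_s^i)$ given $(H_s,a_s^i)$. Its mean squared error is therefore at most that of the estimator in Lemma 3.2, and these errors sum over $s$ to at most $CD$. As $T\varepsilon^2=D$, the readings contribute at most $CJm^{J-1}D$ to (3).

Adding the two contributions and dividing by $m^J$ proves the lemma. ∎

### B.4 Proof of Lemma B.3

Condition on $H_t$ and fix an offered point $x$. Put $e_j=W^{ij}(x)-\hat W_t^{ij}(x)$. This variable is a function of the environments in $\ell(i,j)\setminus\{i\}$ and of the noises $\eta^{ij}_{<t}$. These sets of worlds are disjoint for different $j$, and the noises are independent of $(\Theta,H_t)$. By (P1), the variables $e_1,\dots,e_J$ are independent.

Markov's inequality gives $\frac1J\sum_j\Pr(|e_j|>2b_t^i(x))\le\frac14$. By Hoeffding's inequality, with probability at least $1-e^{-J/8}$, more than half of the $j$ satisfy $|e_j|\le2b_t^i(x)$. For each such $j$, identity (1) and Lemma 3.1 give
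$$\big|m\hat G_t^{\ell(i,j)}(x)-(m-1)\hat W_t^{ij}(x)-f^i(x)\big|\le m\varepsilon+2m\,b_t^i(x)=\rho_t^i(x).$$
The median then satisfies the same bound. A union bound over the $K$ points proves the first claim, since $Ke^{-J/8}\le1/T$.

For the second claim, (P2) gives
$$\mathbb E\,b_t^i(x_t^i)^2=\frac1J\sum_j\mathbb E\big(W^{ij}(x_t^i)-\hat W_t^{ij}(x_t^i)\big)^2.$$
It also shows that $\hat W_t^{ij}(x_t^i)$ is the conditional mean of $W^{ij}(x_t^i)$ given $(H_t,a_t^i,u^{ij}_{<t})$. In mean square, it is thus at least as accurate as the estimator of Lemma 3.2, applied to $W^{ij}\in\mathcal F^{(m)}$ with $\sigma^2=m$. Hence $\sum_t\mathbb E\,b_t^i(x_t^i)^2\le CmD$. By Cauchy–Schwarz,
$$\sum_t\mathbb E\rho_t^i(x_t^i)\le m\varepsilon T+2m\sqrt{CTmD}\le C m^{3/2}\sqrt{TD}.\qquad∎$$

## C Details of the Lower Bounds

We use two standard facts, from Yang and Barron (1999) and Auer et al. (2002) respectively. Their proofs are included in Section C.3.

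**Lemma C.1.** *If $\mathcal F$ has an $\alpha$-net of size $e^\Lambda$ in the supremum norm, then $\gamma_T(\mathcal F)\le\Lambda+T\alpha^2/2$.*

**Lemma C.2.** *Let $k\ge2$ and $b,\Delta\in[0,1/4]$. Consider $k$ arms with rewards in $\{-1,1\}$ of mean $b$, except for one uniformly random arm of mean $b+\Delta$. If $L\Delta^2\le k/16$, every learner has expected regret at least $L\Delta/4$ over $L$ rounds.*

### C.1 Proof of Theorem 5.1

**Parameters.** Let $\tau=\min\{K^{3/8},\gamma,\sqrt{T/\gamma}\}\ge1$, and set
$$r=\lfloor\tau^{2/3}\rfloor,\quad n=\lceil\gamma/r\rceil,\quad k=\max\{2,r^4\},\quad\alpha=\tfrac14\sqrt{\gamma/T},\quad\Delta=r^{3/2}\alpha.$$
Then $k\le\min\{K,T^2\}$, $n\le T$, $\Delta\le1/4$, and
$$nr\le2\gamma,\qquad r^{3/2}\le\gamma.\tag{4}$$

Let $M$ be the Gram matrix of $k$ normalized random sign vectors in dimension $\lceil4r\log(2k)\rceil$. By Hoeffding's inequality and a union bound, there is an outcome in which every entry of $Q=\mathrm{Id}-M$ has absolute value at most $r^{-1/2}$. Fix such an outcome. The entries of $M$ lie in $[-1,1]$, and its rank is at most $Cr\log T$.

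**The class.** The nodes of our tree are the words over $[k]$ of length at most $n$. The domain consists of the pairs $(v,a)$ with $|v|<n$ and $a\in[k]$. For a leaf $\omega\in[k]^n$, define
$$f_\omega(v,a)=\Delta\Big(1+M_{a,\omega_{|v|+1}}+\mathbf 1\{v\text{ is a prefix of }\omega\}\,Q_{a,\omega_{|v|+1}}\Big).$$
These values lie in $[0,2\Delta]$. Let $\mathcal F=\{\sum_\omega\lambda_\omega f_\omega:\|\lambda\|_1\le1\}$. If we identify the domain with the standard basis of a Euclidean space, each nonnegative function $f_\omega$ is a single ReLU unit. So $\mathcal F$ has the form $\mathcal N_\infty$.

**Regret.** Draw $\omega$ uniformly and use rewards in $\{-1,1\}$ with mean $f_\omega$. Play $n$ phases of $L=\lfloor T/n\rfloor$ rounds. In phase $s$, offer the points $(v,a)$, $a\in[k]$, where $v=\omega_1\cdots\omega_{s-1}$. Repeat points to reach $K$ actions, and repeat the last context in any leftover rounds. These contexts are fixed once $\omega$ is.

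Since $M+Q=\mathrm{Id}$, the mean of arm $a$ in phase $s$ is $\Delta+\Delta\mathbf 1\{a=\omega_s\}$. The earlier phases and the current context are independent of $\omega_s$. Moreover $L\Delta^2\le r^3\gamma/(16n)\le k/16$. By Lemma C.2, the regret averaged over $\omega$ is at least
$$nL\Delta/4\ge T\Delta/8\ge c\,\tau\sqrt{T\gamma}.$$
This is the claimed bound, and it holds for at least one $\omega$.

**Information gain.** We describe each $f=\sum_\omega\lambda_\omega f_\omega$ to uniform accuracy $4\alpha$ using $C\gamma\log^2T$ nats. Since $T(4\alpha)^2=\gamma$, Lemma C.1 then finishes the proof.

For a node $v$, let $\lambda_v$ and $p_v$ be the sums of $\lambda_\omega$ and of $|\lambda_\omega|$ over the leaves with prefix $v$. As a vector in $\mathbb R^k$,
$$f(v,\cdot)=g_{|v|}+\Delta\,Q\,(\lambda_{va})_{a\in[k]}.\tag{5}$$
Here each of $g_0,\dots,g_{n-1}$ has entries in $[-1,1]$ and lies in the span of the all-ones vector and the columns of $M$. The unit ball of a $d$-dimensional normed space has an $\alpha$-net of size $(3/\alpha)^d$. So these $n$ vectors can be described to accuracy $\alpha$ with $Cnr\log^2T$ nats.

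Call $v$ *heavy* if $p_v\ge1/r$, and *light* otherwise. At a light node, the second term of (5) has entries at most $\Delta r^{-1/2}r^{-1}=\alpha$ in absolute value, and we drop it.

The heavy nodes form a subtree with at most $r$ nodes per level. We list them by parent and last letter, and we record each $\lambda_v$ to precision $r^{-2}$. This takes $Cnr\log T$ nats. At any node, it determines the contribution of the heavy children to (5) within $\Delta r^{-1/2}\cdot r\cdot r^{-2}=\alpha$.

It remains to describe $\Delta Q\zeta_v$ for each heavy internal node $v$, where $\zeta_v=(\lambda_{va}\mathbf 1\{va\text{ is light}\})_a$. Put $\mu_v=\|\zeta_v\|_1$. The light children of heavy nodes have disjoint sets of leaves, so $\sum_v\mu_v\le1$. There are two cases.

*Nodes with $\mu_v\ge r^{-1/2}$.* There are at most $\sqrt r$ of them. Write $\Delta Q\zeta_v=\Delta\zeta_v-\Delta M\zeta_v$. Round the entries of $\zeta_v$ toward zero to multiples of $r^{-3/2}$. This changes $\Delta\zeta_v$ by at most $\alpha$ and leaves at most $r^{3/2}$ nonzero entries over all these nodes. Describe each $\Delta M\zeta_v$ to accuracy $\alpha$ using a net in the column space of $M$. The total cost is at most $Cr^{3/2}\log^2T$ nats.

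*Nodes with $\mu_v<r^{-1/2}$.* We use Maurey's sampling argument (Pisier, 1981). Record the smallest positive multiple $\bar\mu_v$ of $1/r$ that is at least $\mu_v$. The vector $Q\zeta_v$ is the mean of a random vector that equals either zero or $\pm\bar\mu_v$ times a column of $Q$. By Hoeffding's inequality, some average of
$$s_v=\lceil2\bar\mu_v^2r^2\log(4k)\rceil$$
such vectors is within $r^{-3/2}$ of $Q\zeta_v$ in every coordinate. This gives $\Delta Q\zeta_v$ to accuracy $\alpha$ with $s_v\log(2k+1)$ nats. Over the nodes in this case, $\sum_v\mu_v^2\le r^{-1/2}$. Hence $\sum_vs_v\le C(nr+r^{3/2})\log T$.

At every point the total error is at most $4\alpha$. The total description length is at most $C(nr+r^{3/2})\log^2T$, which is at most $C\gamma\log^2T$ by (4). ∎

### C.2 Proof of Proposition 5.2

With an unchanging context, the problem is a stochastic $K$-armed bandit with bounded rewards, for which regret $C\sqrt{KT}$ is attainable (Audibert and Bubeck, 2009). The better of this policy and Convex-UCB has regret at most
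$$C\sqrt T\min\{K^{1/2},(\gamma\log T)^{3/2}\}\le CK^{1/3}\sqrt{T\gamma\log T},$$
because $\min\{x,y\}\le x^{2/3}y^{1/3}$.

For the lower bound, let $\mathcal F$ be the $\ell_1$-ball of radius $\Delta=\frac14\sqrt{K/T}$ in $\mathbb R^K$. Lemma C.2 gives regret at least $\sqrt{KT}/16$. Rounding toward zero to multiples of $\alpha=\Delta K^{-1/3}$ gives an $\alpha$-net of size at most $(2K+1)^{K^{1/3}}$. Lemma C.1 then gives $\gamma_T\le CK^{1/3}\log K$. ∎

### C.3 Proofs of the Lemmas

*Proof of Lemma C.1.* Fix a design rule. Let $P_g$ be the law of the observations under a function $g$, and let $\bar P$ be the average of these laws over the net. The mutual information is at most $\sup_{f\in\mathcal F}\mathrm{KL}(P_f\|\bar P)$. If $g$ is a net point within $\alpha$ of $f$, then
$$\mathrm{KL}(P_f\|\bar P)\le\Lambda+\mathrm{KL}(P_f\|P_g)\le\Lambda+T\alpha^2/2.\qquad∎$$

*Proof of Lemma C.2.* Let $N_a$ count the pulls of arm $a$. Write $\mathbb E_a$ for expectation when arm $a$ is the better one, and $\mathbb E_0$ when all means equal $b$. One pull of arm $a$ contributes divergence at most $\Delta^2/(1-(b+\Delta)^2)\le\frac43\Delta^2$. By the chain rule and Pinsker's inequality,
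$$\mathbb E_aN_a\le\mathbb E_0N_a+L\sqrt{\tfrac23\Delta^2\,\mathbb E_0N_a}.$$
Averaging over $a$, the better arm is pulled at most $L/k+L\sqrt{2L\Delta^2/(3k)}\le3L/4$ times in expectation. Every other pull costs $\Delta$. ∎
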